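\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\WC}{\mathcal{W}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inter}{int}

\title{On the Edges of $\Delta$-modular Integer Hulls,\\ and a Polynomial Bound on Their Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

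\begin{abstract}
Let $A\in\ZZ^{m\times n}$ be a matrix of rank $n$ whose $n\times n$ minors are at most $\Delta$ in absolute value, let $b\in\ZZ^m$, and let $\PC=\{x\colon Ax\le b\}$.

It is known that any two vertices of $\PC$ are joined by a path whose number of edges is polynomial in $n$ and $\Delta$. We prove that the same is true for the integer hull $\PC_I=\conv(\PC\cap\ZZ^n)$. More precisely,
$$
\diam(\PC_I)=O\bigl(n^2\cdot\Delta\cdot\log(2\Delta)\cdot\log(2n\Delta)\bigr),
$$
independently of $m$ and $b$. Neither the exponent of $n$ nor the exponent of $\Delta$ can be lowered. We also prove
$$
\diam(\PC_I)=O\bigl(n^2\cdot\kappa\cdot\log(2n\kappa)\bigr),
$$
where $\kappa$ is the largest norm of a Graver element of $A$. The second bound covers classes with exponentially large minors, such as capacitated $b$-matchings. The method also gives a polynomial bound for mixed-integer hulls and, for fixed $\Delta$, a monotone path of length $O(n^4\log n)$ from any vertex of $\PC_I$ to an optimum of any bounded linear objective.

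The proofs use no description of the facets of $\PC_I$. Its vertices are labelled by gradients of barrier functions of the relaxation, and these labels control the number of pivots on a random shadow path.
\end{abstract}

\section{Basic Definitions and Notations}

Throughout, $A\in\ZZ^{m\times n}$ has rank $n$ and rows $a_1^\top,\dots,a_m^\top$, the vector $b$ is integer, and $\PC=\{x\in\RR^n\colon Ax\le b\}$. We write $s_i(x)=b_i-a_i^\top x$ for the $i$-th \emph{slack}, and $A_{\JC}$ for the sub-matrix formed by the rows with indices in $\JC$. A \emph{base} is a set $\BC$ of $n$ indices with $\det A_{\BC}\ne0$. The matrix $A$ is assumed to be \emph{$\Delta$-modular}, that is, $|\det A_{\BC}|\le\Delta$ for every base, where $\Delta$ is a positive integer.

We use the pair of dual norms
$$
\|h\|_A=\|Ah\|_\infty,\qquad \|c\|_*=\max\{c^\top h\colon\|h\|_A\le1\}.
$$
Thus $|c^\top h|\le\|c\|_*\|h\|_A$ and $\|A^\top y\|_*\le\|y\|_1$. The full-dimensional cone $\NC=\cone(a_1,\dots,a_m)$ is the polar of the recession cone $\{h\colon Ah\le0\}$ of $\PC$.

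The \emph{graph} of a pointed polyhedron $\RC$ consists of its vertices and bounded edges, and $\diam(\RC)$ is the diameter of this graph. Integer and mixed-integer hulls are assumed to be non-empty. By Meyer's theorem \cite{Meyer}, they are polyhedra with the same recession cone as $\PC$. They need not be bounded or full-dimensional.

\begin{definition}
Vectors $g,h$ are \emph{conformal} if $(a_i^\top g)(a_i^\top h)\ge0$ for all $i$. A non-zero $g\in\ZZ^n$ is a \emph{Graver element} if it is not a sum of two non-zero conformal integer vectors. Put
$$
\kappa=\max\{\|g\|_A\colon g\text{ is a Graver element}\}.
$$
For $h\ne0$, let $\ell(h)$ be the dimension of the common kernel of the rows that vanish on $h$. A \emph{circuit} is a primitive integer vector $g$ with $\ell(g)=1$.
\end{definition}

The following facts are standard, see for example \cite{CGST}.

\begin{lemma}\label{graver}
\begin{enumerate}
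\item Every circuit $g$ is a Graver element, and $\|g\|_A\le\Delta$. Every non-zero subspace of the form $\ker A_{\JC}$ contains a circuit.
\item Every $h\ne0$ is a sum of at most $\ell(h)$ terms $\lambda_jg_j$, where $\lambda_j>0$ and the $g_j$ are pairwise conformal circuits.
\item Every Graver element $g$ satisfies $\|g\|_A\le\ell(g)\cdot\Delta$. In particular, $\kappa\le n\Delta$.
\item The primitive integer direction of any edge of $\PC_I$, bounded or not, is a Graver element.
\end{enumerate}
\end{lemma}

\begin{proof}
Conformal summands of a circuit are parallel to it, so a circuit is a Graver element. Its norm is bounded by Cramer's rule. To find a circuit in $\ker A_{\JC}$, enlarge $\JC$ to rank $n-1$.

For the second statement, consider the vectors $g$ such that every $a_i^\top g$ is zero or has the sign of $a_i^\top h$. They form a pointed cone of dimension $\ell(h)$ whose extreme rays are spanned by circuits, and Carath\'eodory's theorem applies. If $h$ is a Graver element and some $\lambda_j\ge1$, then $h-g_j$ is conformal to $g_j$, so $h=g_j$. This gives the third statement.

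Finally, let $z$ and $z+g$ be consecutive integer points of an edge, and let $g=g'+g''$ with conformal integer summands. The points $z+g'$ and $z+g''$ belong to $\PC_I$, and their midpoint lies on the edge. Hence $g'$ and $g''$ are integer multiples of $g$ of the same sign, and one of them is zero.
\end{proof}

\section{A connection between the edges of $\PC$ and of $\PC_I$}

Let $z$ be a vertex of $\PC$, and let $\BC$ be a base of inequalities that are tight at $z$. Every edge of $\PC$ leaving $z$ is parallel to a circuit, so the vector $F(z)=\Delta\sum_{i\in\BC}a_i$ satisfies $F(z)^\top(z'-z)\le-\|z'-z\|_A$ for every neighbour $z'$ of $z$. In other words, the normal cone of $z$ is wide. The known polynomial diameter bounds for $\PC$ rest on this property.

A vertex of $\PC_I$ may have no tight inequalities at all. We therefore ask only for the weaker property obtained by adding the inequalities at the two ends of an edge.

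\begin{definition}
Let $\RC$ be a polyhedron with the same recession cone as $\PC$. A \emph{labelling of size $M$} assigns to each vertex $z$ of $\RC$ a vector $F(z)\in\NC$ with $\|F(z)\|_*\le M$, in such a way that
\begin{equation}\label{label}
\bigl(F(z')-F(z)\bigr)^\top(z'-z)\ge\|z'-z\|_A\qquad\text{for every bounded edge }[z,z'].
\end{equation}
\end{definition}

The label $F(z)$ does not have to lie in the normal cone of $z$. We saw that $\PC$ has a labelling of size $n\Delta$. The integer hull has one of almost the same size.

\begin{theorem}\label{label_th}
The polyhedron $\PC_I$ has a labelling of size $2n\kappa$, and a labelling of size $n\Delta\,(110+4\ln\Delta)$.
\end{theorem}

We start from the fact that $z+h$ and $z-h$ cannot both lie in $\PC$ when $z$ is a vertex of $\PC_I$ and $h\in\ZZ^n\setminus\{0\}$. It has been used to count vertices since Gomory \cite{Gomory} and Shevchenko \cite{Shevchenko}. The next lemma converts it into an inequality of the form \eqref{label}.

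\begin{lemma}\label{barrier}
For every $\eta>0$, there is a map $\Phi\colon\PC\to\NC$ such that, for all $x,y\in\PC$, we have $\|\Phi(x)\|_*\le n/\eta$ and
$$
\bigl(\Phi(y)-\Phi(x)\bigr)^\top(y-x)\ge\frac{r^2}{1+r},\qquad\text{where }r=\max_i\frac{|a_i^\top(y-x)|}{s_i(x)+\eta}.
$$
\end{lemma}

\begin{proof}
The open convex set $\QC=\{x\colon Ax<b+\eta\mathbf 1\}$ contains no line. By Lee \& Yue \cite{LeeYue}, the universal barrier $f$ of Nesterov \& Nemirovskii \cite{NN} is an $n$-self-concordant barrier for $\QC$. Put $\|h\|_x=(h^\top\nabla^2f(x)h)^{1/2}$. For $x,y\in\QC$, every such barrier has the following properties \cite[Theorems 4.1.5, 4.1.7 and 4.2.4]{Nesterov}:
\begin{enumerate}
\item[(a)] $x+h\in\QC$ whenever $\|h\|_x<1$;
\item[(b)] $(\nabla f(y)-\nabla f(x))^\top(y-x)\ge\|y-x\|_x^2/(1+\|y-x\|_x)$;
\item[(c)] $\nabla f(x)^\top(y-x)\le n$.
\end{enumerate}
Take $\Phi=\nabla f$, and let $x\in\PC$. By (c) and continuity, $\Phi(x)^\top h\le n$ whenever $Ah\le\eta\mathbf 1$. Hence $\Phi(x)\in\NC$ and $\|\Phi(x)\|_*\le n/\eta$. By (a), we have $\|y-x\|_x\ge r$. Since $r^2/(1+r)$ increases with $r$, the claim follows from (b).
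\end{proof}

Gribanov, Malyshev \& Shumilov \cite{GMS} proved that at each vertex of $\PC_I$ there is a \emph{$\Delta$-deep base}, that is, a base whose slacks are all smaller than $\Delta$. We need a refinement: all but $O(\log\Delta)$ of these slacks are bounded by an absolute constant. It comes from a short-vector estimate, whose determinant calculation is the one used by Nikolov \cite{Nikolov} for the largest simplex problem.

\begin{lemma}\label{short}
If $\ker A_{\JC}$ has dimension $d\ge1$, then it contains a non-zero integer vector $h$ with $\|h\|_A\le e\cdot\Delta^{2/d}$.
\end{lemma}

\begin{proof}
Let the columns of $U$ be a basis of the lattice $\ZZ^n\cap\ker A_{\JC}$, and extend $U$ to a unimodular matrix. Then $A_{\JC}$ has $d$ zero columns in the new coordinates. Adding $n-d$ independent rows of $A_{\JC}$ to any $d$ rows shows that $AU$ is $\Delta$-modular. So we may assume that $\JC=\emptyset$ and $d=n$.

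Choose weights $w_i\ge0$ with $\sum_iw_i=n$ that maximize the determinant of $G=\sum_iw_ia_ia_i^\top$. The derivative of $\ln\det G$ in the direction that moves all weight to the index $i$ equals $n\,a_i^\top G^{-1}a_i-n$. Hence $a_i^\top G^{-1}a_i\le1$ for all $i$. By the Cauchy--Binet formula,
$$
\det G=\sum_{\BC}(\det A_{\BC})^2\prod_{i\in\BC}w_i\le\Delta^2\,\frac{n^n}{n!}\le e^n\Delta^2 .
$$
Let $V$ be the Voronoi cell of $\ZZ^n$ for the quadratic form $y^\top G^{-1}y$. It has volume $1$, and every $y\in V$ satisfies $|2a_i^\top G^{-1}y|\le a_i^\top G^{-1}a_i\le1$, because $\pm a_i\in\ZZ^n$. Thus the unit ball of $\|\cdot\|_A$ contains the set $2G^{-1}V$, of volume $2^n/\det G$. Minkowski's convex body theorem gives a non-zero integer $h$ with $\|h\|_A\le(\det G)^{1/n}\le e\Delta^{2/n}$.
\end{proof}

For each vertex $z$ of $\PC_I$, fix a base $\BC(z)$ that minimizes $\sum_{i\in\BC}\ln(1+s_i(z))$.

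\begin{lemma}\label{deep}
All slacks $s_i(z)$ with $i\in\BC(z)$ are smaller than $\min\{\Delta,\kappa\}$, and at most $2\ln\Delta$ of them exceed $6$.
\end{lemma}

\begin{proof}
For an integer $t\ge1$, let $\JC=\{i\colon s_i(z)<t\}$ and $d=\dim\ker A_{\JC}$. A base of minimum weight contains a maximal independent subset of $\JC$. So exactly $d$ of its slacks are at least $t$. Every non-zero integer vector $h\in\ker A_{\JC}$ satisfies $\|h\|_A\ge t+1$, since otherwise $z\pm h\in\PC$.

For $t=\min\{\Delta,\kappa\}$, it follows that $\ker A_{\JC}$ contains no circuit, so $d=0$. For $t=7$ and $d\ge1$, Lemma~\ref{short} gives $8\le e\Delta^{2/d}$, so $d\le2\ln\Delta/(\ln8-1)\le2\ln\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{label_th}]
Consider a bounded edge $[z,z']$ of $\PC_I$, and write $z'-z=kg$, where $g$ is primitive and $k\ge1$ is an integer. Take $\Phi$ from Lemma~\ref{barrier} with $\eta=1$. Since $z-g\notin\PC$, some row satisfies $|a_i^\top g|\ge s_i(z)+1$. So $r\ge k\ge1$ in that lemma, and
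\begin{equation}\label{gain1}
\bigl(\Phi(z')-\Phi(z)\bigr)^\top(z'-z)\ge k/2 .
\end{equation}
By Lemma~\ref{graver}, $\|z'-z\|_A\le k\kappa$. Hence $2\kappa\Phi$ is a labelling of size $2n\kappa$.

For the second labelling, consider the convex functions $\Psi_{\BC}(x)=-\sum_{i\in\BC}\ln(1+s_i(x))$ on $\PC$, and put
$$
\Gamma(z)=\nabla\Psi_{\BC(z)}(z)=\sum_{i\in\BC(z)}\frac{a_i}{1+s_i(z)} .
$$
Clearly $\Gamma(z)\in\NC$ and $\|\Gamma(z)\|_*\le n$. Let $\beta(r)=r-\ln(1+r)\ge0$ and $r_i=-k\,a_i^\top g/(1+s_i(z))$, and note that $r_i>-1$. The base $\BC(z)$ maximizes $\Psi_{\BC}(z)$, and similarly for $z'$. Therefore
\begin{align*}
\Psi_{\BC(z')}(z')&\ge\Psi_{\BC(z)}(z')=\Psi_{\BC(z)}(z)+\Gamma(z)^\top(z'-z)+\sum_{i\in\BC(z)}\beta(r_i),\\
\Psi_{\BC(z)}(z)&\ge\Psi_{\BC(z')}(z)\ge\Psi_{\BC(z')}(z')+\Gamma(z')^\top(z-z').
\end{align*}
Adding the two lines gives $(\Gamma(z')-\Gamma(z))^\top(z'-z)\ge\sum_{i\in\BC(z)}\beta(r_i)$.

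The rows that vanish on $g$ have rank $n-\ell(g)$. So at least $\ell(g)$ indices $i\in\BC(z)$ have $a_i^\top g\ne0$. By Lemma~\ref{deep}, all but at most $2\ln\Delta$ of them have $s_i(z)\le6$, and for these $|r_i|\ge k/7$. The function $\beta$ is convex, vanishes at $0$, and satisfies $\beta(r)\ge\beta(|r|)$. Each such index therefore contributes at least $\beta(k/7)\ge k\,\beta(1/7)\ge k/110$. Thus
\begin{equation}\label{gain2}
\bigl(\Gamma(z')-\Gamma(z)\bigr)^\top(z'-z)\ge k\,\bigl(\ell(g)-2\ln\Delta\bigr)/110 .
\end{equation}
Put $F=\Delta\,(4\ln\Delta\cdot\Phi+110\cdot\Gamma)$. By \eqref{gain1}, \eqref{gain2} and Lemma~\ref{graver}, the left side of \eqref{label} is at least $k\,\ell(g)\,\Delta\ge\|z'-z\|_A$.
\end{proof}

\section{The diameter of the integer hull}

\subsection{Related works}

For an arbitrary polyhedron with $m$ facets, Kalai \& Kleitman \cite{KK} proved the bound $m^{\log_2n+2}$. Polynomial bounds are known under assumptions on the minors of $A$. The first one, for totally unimodular matrices, is due to Dyer \& Frieze \cite{DF}. Let $\bar\Delta$ bound the minors of $A$ of all orders. Bonifas, Di~Summa, Eisenbrand, H\"ahnle \& Niemeier \cite{Bonifas} proved $\diam(\PC)=O(n^4\bar\Delta^2\log(n\bar\Delta))$. Following the shadow-path approach of Brunsch \& R\"oglin \cite{BR}, Dadush \& H\"ahnle \cite{DH} improved this to $O(n^3\bar\Delta^2\log(n\bar\Delta))$. After normalizing $A$ by a base of maximum determinant, their theorem gives $O(n^3\Delta\log(n\Delta))$. Ekbatani, Natura \& V\'egh \cite{ENV} give a version in terms of the entries of circuits.

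These results do not apply directly to $\PC_I$, because they require small minors in an inequality description of $\PC_I$ itself. The general bound for even a single coefficient of such a description is exponential in $n$ \cite[Theorem 17.4]{Schrijver}.

A second group of results concerns lattice polytopes in $[0,k]^n$. Their diameter is at most $n$ for $k=1$, due to Naddef \cite{Naddef}, and at most $kn$ in general, due to Kleinschmidt \& Onn \cite{KO}. Short simplex paths in such polytopes were studied by Del Pia \& Michini \cite{DPM} and Black \cite{Black}. For $\PC_I$, the parameter $k$ grows with $b$ and can be exponential in the input length, even for $\Delta=1$.

Finally, the diameter is smaller than the number of vertices. Gribanov, Malyshev \& Shumilov \cite{GMS} bounded the number of vertices of $\PC_I$ by $2\binom mn\Delta^{n-1}$. See \cite{CHKM} for a bound in terms of the encoding length, and \cite{Edges} for recent work on edges. Vertex counts are necessarily exponential in $n$, as the cube shows. We know of no published bound on $\diam(\PC_I)$ that is polynomial in $n$ and $\Delta$. Our main result is the following.

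\begin{theorem}\label{main}
For all $A$ and $b$,
\begin{align}
\diam(\PC_I)&=O\bigl(n^2\cdot\Delta\cdot\log(2\Delta)\cdot\log(2n\Delta)\bigr),\label{bound_delta}\\
\diam(\PC_I)&=O\bigl(n^2\cdot\kappa\cdot\log(2n\kappa)\bigr),\label{bound_kappa}
\end{align}
with absolute implied constants.
\end{theorem}

The same method handles continuous variables.

\begin{theorem}\label{mixed}
Let $\JC\subseteq\{1,\dots,n\}$, and suppose that $A$ remains $\Delta$-modular after the unit rows $e_j^\top$, $j\in\JC$, are appended. Then the polyhedron $\conv\{x\in\PC\colon x_j\in\ZZ\text{ for }j\in\JC\}$ has diameter $O(n^3\Delta^3\log(2n\Delta))$.
\end{theorem}

The assumption holds for every $\JC$ if the minors of $A$ of all orders are at most $\Delta$ in absolute value. For fixed $\Delta$, we also obtain short paths that the simplex method could follow on $\PC_I$.

\begin{theorem}\label{monotone}
Let $c^\top x$ be bounded above on $\PC_I$. From every vertex of $\PC_I$ there is a path to a $c$-optimal vertex that strictly increases $c^\top x$ at each step and has at most $(2\Delta)^{O(\Delta)}\cdot n^4\log(2n)$ edges.
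\end{theorem}

Table~\ref{table} compares these results with the earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{||c|c|c||}
\hline
Polyhedron & Bound & Source\\
\hline
$\PC$ & $O(n^4\bar\Delta^2\log(n\bar\Delta))$ & Bonifas et al. \cite{Bonifas}\\
$\PC$ & $O(n^3\Delta\log(n\Delta))$ & from Dadush \& H\"ahnle \cite{DH}\\
\hline
$\PC_I\subseteq[0,k]^n$ & $kn$ & Kleinschmidt \& Onn \cite{KO}\\
$\PC_I$ & $2\binom mn\Delta^{n-1}$ & from Gribanov et al. \cite{GMS}\\
\hline
$\PC_I$ & $O(n^2\Delta\log(2\Delta)\log(2n\Delta))$ & Theorem~\ref{main}\\
$\PC_I$ & $O(n^2\kappa\log(2n\kappa))$ & Theorem~\ref{main}\\
mixed-integer hull & $O(n^3\Delta^3\log(2n\Delta))$ & Theorem~\ref{mixed}\\
$\PC_I$, monotone paths & $(2\Delta)^{O(\Delta)}n^4\log(2n)$ & Theorem~\ref{monotone}\\
\hline
\end{tabular}
\caption{Upper bounds on the diameter}\label{table}
\end{table}

\subsection{Proof of the bounds \eqref{bound_delta} and \eqref{bound_kappa}}

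Let $\RC\subseteq\PC$ be a non-empty polyhedron with the same recession cone as $\PC$. The normal cones $\NC_z$ of its vertices are full-dimensional and subdivide $\NC$. A bounded edge $[z,z']$ corresponds to the common facet $\WC=\NC_z\cap\NC_{z'}$, which we call a \emph{wall}. The outer normal of $\NC_z$ on this wall points in the direction $z'-z$. All other facets of the normal cones lie on the boundary of $\NC$.

Let $\xi$ be a random vector with density
$$
\rho(c)=Z^{-1}e^{-\|c\|_*}\quad\text{on }\inter\NC,
$$
where $Z$ is the normalizing constant. The volume of $\{c\in\NC\colon\|c\|_*\le t\}$ is proportional to $t^n$, so $\mathbb E\|\xi\|_*=n$.

Fix $p,q\in\NC$ and $\Lambda>0$. The segment
\begin{equation}\label{segment}
\xi+p+\lambda q,\qquad 0\le\lambda\le\Lambda,
\end{equation}
lies in $\inter\NC$. Almost surely, its endpoints are interior to normal cones of vertices, it avoids all normal cones of dimension at most $n-2$, and it meets walls transversally. The optimal vertices along the segment then form a path in the graph of $\RC$, called the \emph{shadow path}. Each step of this path strictly increases $q^\top x$.

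Random segments with an exponential density are taken from Dadush \& H\"ahnle \cite{DH}, and the comparison of the area of walls with volume goes back to \cite{DF,Bonifas}. Those papers treat one wide cone at a time. Here we sum over all cones first, so that only the differences of the labels matter.

\begin{lemma}\label{shadow}
If $\RC$ has a labelling of size $M$, then the expected number of edges of the shadow path of \eqref{segment} is at most
$$
2M\cdot\bigl(n+\|p\|_*\bigr)\cdot\ln\bigl(1+\Lambda\|q\|_*\bigr).
$$
\end{lemma}

\begin{proof}
Let $\nu_{\WC}$ be a Euclidean unit normal of the wall $\WC$. The map $(c,\lambda)\mapsto c-p-\lambda q$ on $\WC\times[0,\Lambda]$ has Jacobian $|q^\top\nu_{\WC}|$, and it is injective when this number is non-zero. So the expected number of edges equals
\begin{equation}\label{crossings}
\int_0^\Lambda\sum_{\WC}\int_{\WC}\rho(c-p-\lambda q)\,|q^\top\nu_{\WC}|\,dc\,d\lambda ,
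\end{equation}
where the inner integrals are taken with respect to the $(n-1)$-dimensional measure.

Fix $\lambda>0$, and put
$$
\DC=p+\lambda q+\inter\NC,\qquad u(c)=\|c-p-\lambda q\|_*,\qquad \psi(c)=Z^{-1}\bigl(1+\|p\|_*+u(c)\bigr)e^{-u(c)} .
$$
On $\WC$ we have $c^\top\nu_{\WC}=0$, and hence $\lambda|q^\top\nu_{\WC}|\le(u(c)+\|p\|_*)\|\nu_{\WC}\|_A$. Also $|q^\top\nu_{\WC}|\le\|q\|_*\|\nu_{\WC}\|_A$. Consequently, the sum over the walls in \eqref{crossings} is at most
\begin{equation}\label{walls}
\min\{\|q\|_*,1/\lambda\}\cdot\Sigma,\qquad\text{where }\Sigma=\sum_{\WC}\|\nu_{\WC}\|_A\int_{\WC\cap\DC}\psi .
\end{equation}

We bound $\Sigma$ by applying the divergence theorem to the vector field $\psi\cdot F(z)$ on each polyhedral cell $\NC_z\cap\DC$. This is legitimate because $\psi$ is Lipschitz and, together with its gradient, decays exponentially. Since $\DC\subseteq\inter\NC$, the boundary of a cell consists of parts of walls inside $\DC$ and parts of the boundary of $\DC$.

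The flux through the boundary of $\DC$ is non-positive, because $F(z)\in\NC$ is a recession direction of $\DC$. A wall $\WC=\NC_z\cap\NC_{z'}$ bounds two cells. If $\nu_{\WC}$ is oriented along $z'-z$, their joint flux through it is
$$
\bigl(F(z)-F(z')\bigr)^\top\nu_{\WC}\int_{\WC\cap\DC}\psi\;\le\;-\|\nu_{\WC}\|_A\int_{\WC\cap\DC}\psi ,
$$
by \eqref{label}. Summing over all cells, we obtain
$$
\Sigma\le-\sum_z\int_{\NC_z\cap\DC}F(z)^\top\nabla\psi .
$$
Almost everywhere, $\nabla\psi=-Z^{-1}(\|p\|_*+u)e^{-u}\,\nabla u$ and $|F(z)^\top\nabla u|\le\|F(z)\|_*\le M$. Therefore
$$
\Sigma\le M\int_{\DC}Z^{-1}\bigl(\|p\|_*+u\bigr)e^{-u}=M\bigl(\|p\|_*+\mathbb E\|\xi\|_*\bigr)=M\bigl(\|p\|_*+n\bigr).
$$
It remains to integrate \eqref{walls} over $\lambda$, using $\min\{t,1/\lambda\}\le2t/(1+t\lambda)$.
\end{proof}

A shadow path need not end at a prescribed vertex. We steer it to the face that maximizes the sum of the rows of a deep base, and finish with the integrality argument of Kleinschmidt \& Onn \cite{KO}.

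\begin{lemma}\label{criterion}
Suppose that $\RC$ has a labelling of size $M$, and that the following conditions hold for some positive numbers $S,\eta,K$:
\begin{enumerate}
\item for each vertex $v$, there is a base $\BC$ with $\sum_{i\in\BC}s_i(v)\le S$;
\item if $q\in\ZZ^n$ and a bounded edge $[z,z']$ satisfy $q^\top(z'-z)>0$, then
$$
q^\top(z'-z)\ge\max\{\eta,\ \|z'-z\|_A/K\}.
$$
\end{enumerate}
Then $\diam(\RC)\le6S/\eta+8nM\ln(1+3n^2K)$.
\end{lemma}

\begin{proof}
Fix a vertex $v$ with its base $\BC=\{i_1,\dots,i_n\}$. Put $q_v=\sum_{i\in\BC}a_i$, so that $q_v\in\NC$ and $\|q_v\|_*\le n$. Let $\FC_v$ be the face of $\RC$ that maximizes $q_v^\top x$, that is, minimizes $\sum_{i\in\BC}s_i(x)$. On $\FC_v$ this sum is at most $S$, and its terms are non-negative, so $\FC_v$ is a polytope.

We claim that every vertex of $\FC_v$ is within distance $3S/\eta$ of $v$. Any path from $v$ along $q_v$-increasing edges reaches $\FC_v$ in at most $S/\eta$ steps. From any vertex of $\FC_v$, increase $s_{i_1}$ along edges until it is maximal on $\FC_v$, then increase $s_{i_2}$ within the resulting face, and so on. All these walks end at the same vertex $v^*$, the lexicographic maximum. The $j$-th phase takes at most $s_{i_j}(v^*)/\eta$ steps, so the whole walk takes at most $S/\eta$ steps. This proves the claim.

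Now let $v$ and $v'$ be any two vertices, and put $\Lambda=3nK$. Consider the shadow paths of the segments $\xi+\lambda q_v$ and $\xi+\lambda q_{v'}$, $0\le\lambda\le\Lambda$, with the same $\xi$. Both start at the $\xi$-optimal vertex. By Lemma~\ref{shadow}, their expected total length is at most $4nM\ln(1+3n^2K)$. By Markov's inequality, with probability at least $1-\frac12-\frac13>0$, the total length is at most twice this bound and $\|\xi\|_*<3n$. Fix such a $\xi$.

Let $w$ be the last vertex of the first path. If $w\notin\FC_v$, then some edge leaving $w$ increases $q_v^\top x$. This edge is bounded, because $q_v\in\NC$. Its other end $w'$ satisfies
$$
(\xi+\Lambda q_v)^\top(w'-w)\ge\bigl(\Lambda/K-\|\xi\|_*\bigr)\|w'-w\|_A>0,
$$
which contradicts the optimality of $w$. So the first path ends in $\FC_v$, and likewise the second ends in $\FC_{v'}$. The claim completes the proof.
\end{proof}

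\begin{proof}[Proof of Theorem~\ref{main}]
For $\RC=\PC_I$, the first condition of Lemma~\ref{criterion} holds with $S=n\min\{\Delta,\kappa\}$, by Lemma~\ref{deep}. The second holds with $\eta=1$ and $K=\kappa\le n\Delta$, by Lemma~\ref{graver}. The two labellings of Theorem~\ref{label_th} give
\begin{align*}
\diam(\PC_I)&\le6n\Delta+8n^2\Delta\,(110+4\ln\Delta)\ln(1+3n^3\Delta),\\
\diam(\PC_I)&\le6n\kappa+16n^2\kappa\ln(1+3n^2\kappa).\qedhere
\end{align*}
\end{proof}

The bound \eqref{bound_kappa} is easily transferred to the standard form. For $W\in\ZZ^{k\times N}$ with non-zero kernel, let $g_\infty(W)$ be the largest absolute value of an entry of a vector in its Graver basis.

\begin{corollary}
For all integer vectors $d$ and $u$, the polytope $\conv\{x\in\ZZ^N\colon Wx=d,\ 0\le x\le u\}$ is empty or has diameter $O\bigl(N^2g_\infty(W)\log(2Ng_\infty(W))\bigr)$.
\end{corollary}

\begin{proof}
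Write the integer solutions of $Wx=d$ as $x_0+U\ZZ^n$, where the $n\le N$ columns of $U$ are a basis of $\ZZ^N\cap\ker W$. The bounds on $x$ form a system whose matrix consists of the rows of $U$ and $-U$. For this matrix, $\kappa=g_\infty(W)$.
\end{proof}

The incidence matrix of any graph has $g_\infty(W)\le2$ \cite{RTT}. So the polytope of capacitated perfect $b$-matchings in a graph with $N\ge2$ edges has diameter $O(N^2\log N)$, whatever the demands and capacities are. The same bound holds for matrices with bounded entries and bounded primal or dual treedepth, because their Graver bases have bounded entries \cite{EHKKLO}. This includes $n$-fold and two-stage stochastic programs with fixed blocks.

\subsection{Proofs of Theorems~\ref{mixed} and~\ref{monotone}}

\begin{proof}[Proof of Theorem~\ref{mixed}]
Let $\RC$ be the mixed-integer hull, and put $\eta=\Delta^{-2}$. A vertex $z$ of $\RC$ is a vertex of the section $\PC\cap\{x\colon x_j=z_j,\ j\in\JC\}$. By Cramer's rule, $z\in\frac1D\ZZ^n$ for some positive integer $D\le\Delta$. Consequently, a positive integer combination of coordinates and slacks of two vertices, plus an integer, is at least $\eta$ whenever its value is positive; the same holds with coefficients of either sign.

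If the rows with $s_i(z)<\Delta$ had rank less than $n$, their kernel would contain a circuit $g$, and both $z\pm g$ would lie in $\RC$. So the first condition of Lemma~\ref{criterion} holds with $S=n\Delta$.

Let $[z,z']$ be a bounded edge, and write $z'-z=\sum_j\lambda_jg_j$ as in Lemma~\ref{graver}. If some $\lambda_j\ge1$, then $z+g_j$ and $z'-g_j$ lie in $\RC$ and have the same midpoint as $z$ and $z'$, so the edge is parallel to $g_j$. Otherwise $\|z'-z\|_A\le n\Delta$. In both cases, the second condition holds with $K=n\Delta^3$.

It remains to construct a labelling. Take $\Phi$ from Lemma~\ref{barrier} with the present $\eta$, and let $r$ be the quantity defined there for $x=z$ and $y=z'$. The point $2z-z'$ is mixed-integer, so it lies outside $\PC$. Hence some row has $s_i(z')-2s_i(z)\ge\eta$, which gives $r\ge1$. For each $j$, one of the points $z\pm g_j$ lies outside $\PC$, so some row has $|a_i^\top g_j|\ge s_i(z)+\eta$. By conformality, $r\ge\lambda_j$. Therefore
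$$
\bigl(\Phi(z')-\Phi(z)\bigr)^\top(z'-z)\ge\frac r2\ge\frac{\max_j\lambda_j}{2}\ge\frac{\|z'-z\|_A}{2n\Delta}.
$$
Thus $2n\Delta\,\Phi$ is a labelling of size $2n^2\Delta^3$, and Lemma~\ref{criterion} applies.
\end{proof}

For Theorem~\ref{monotone}, we use two known facts.
\begin{enumerate}
\item[(K)] Due to Kuhlmann \& Weismantel \cite[Theorem~3]{KW}, every vertex of $\PC_I$ lies on a face of $\PC$ of dimension at most $\Delta-1$.
\item[(C)] Consider a feasible system of linear equations and non-strict inequalities in $r$ variables, with integer coefficients at most $H\ge1$ in absolute value and right-hand sides in $\{0,\pm1\}$. By Cramer's rule, it has a solution $w$ with $\|w\|_1\le(2rH)^r$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{monotone}]
Let $v$ be the starting vertex. We first find a moderately short vector deep inside its normal cone. Let $\JC$ be a maximal independent set of rows that are tight at $v$, and extend it by a set $\JC'$ to a base. By (K), we have $d=|\JC'|\le\Delta-1$.

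For the primitive direction $g$ of an edge leaving $v$, bounded or not, put $t(g)=-\sum_{i\in\JC}a_i^\top g$. This is a sum of non-negative integers, so at most $t(g)$ rows of $\JC$ are non-zero on $g$. Hence $\ell(g)\le d+t(g)$, and Lemma~\ref{graver} gives
\begin{equation}\label{edge_norm}
\|g\|_A\le\Delta^2\max\{1,t(g)\}.
\end{equation}
The directions with $t(g)=0$ lie in $\ker A_{\JC}$, where $A_{\JC'}g$ is a system of coordinates. Since $v$ is a vertex, the inequalities $w^\top A_{\JC'}g\le-1$, taken over these directions, have a common solution. By \eqref{edge_norm} and (C), we may assume that $\|w\|_1\le H:=(2\Delta^3)^\Delta$. Put
$$
c_0=\Delta^2\Bigl(A_{\JC'}^\top w+(1+\Delta^2H)\sum_{i\in\JC}a_i\Bigr).
$$
If $t(g)=0$, then $c_0^\top g\le-\Delta^2$. If $t(g)\ge1$, then $w^\top A_{\JC'}g\le H\Delta^2t(g)$, and so $c_0^\top g\le-\Delta^2t(g)$. In both cases, $c_0^\top g\le-\|g\|_A$.

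Let $p=3nc_0$. Then $p\in\NC_v\subseteq\NC$ and $\|p\|_*\le(2\Delta)^{O(\Delta)}n^2$. Moreover, $v$ is the unique optimum for $\xi+p$ whenever $\|\xi\|_*<3n$.

Next we shorten the objective, in the manner of Frank \& Tardos \cite{FT}. Fix a base $\BC$, and look for a vector $q=A_{\BC}^\top w'$ such that, for every Graver element $g$, we have $q^\top g\ge1$ if $c^\top g>0$, and $q^\top g=0$ if $c^\top g=0$. A large multiple of $c$ satisfies these conditions. By (C), so does some $q$ with $\|q\|_*\le(2n\kappa)^n$. The Graver elements are closed under negation and include all edge directions of $\PC_I$. Therefore $q$ and $c$ orient all edges in the same way. In particular, $q\in\NC$.

Apply Lemma~\ref{shadow} with these $p$ and $q$, with $\Lambda=(3n+\|p\|_*)\kappa$, and with the second labelling of Theorem~\ref{label_th}. As before, there is a $\xi$ with $\|\xi\|_*<3n$ whose shadow path has length at most
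$$
4M\bigl(n+\|p\|_*\bigr)\ln\bigl(1+\Lambda\|q\|_*\bigr)\le(2\Delta)^{O(\Delta)}\cdot n\cdot n^2\cdot n\log(2n).
$$
The path starts at $v$, and each step increases $q^\top x$, hence also $c^\top x$. A $c$-increasing primitive edge direction $g$ at its last vertex would satisfy
$$
(\xi+p+\Lambda q)^\top g\ge\Lambda-(\|\xi\|_*+\|p\|_*)\kappa>0,
$$
which is impossible. So the last vertex is $c$-optimal.
\end{proof}

\subsection{Conclusions and directions for future research}

Up to logarithmic factors, the bound \eqref{bound_delta} is tight for fixed $\Delta$, and also for fixed $n\ge2$. Indeed, dual transportation polyhedra have $\Delta=1$ and can have diameter $\Omega(n^2)$, due to Balinski \cite{Balinski}. In the plane, take the Minkowski sum of the segments $[0,h]$ over all primitive $h\in\ZZ^2$ with $\|h\|_\infty\le R$. This lattice polygon has $\Omega(R^2)$ edges and a description with $\Delta\le2R^2$. Cartesian products give the lower bound $\Omega(n^2+\Delta)$. We do not know whether the product $n^2\Delta$ is needed when both parameters grow, or whether the logarithms can be removed.

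The exponential dependence on $\Delta$ in Theorem~\ref{monotone} comes only from the width of the normal cone of the starting vertex. It would be interesting to obtain monotone paths whose length is polynomial in both $n$ and $\Delta$.

Finally, the results concern the existence of short paths. Finding the next vertex of a shadow path in $\PC_I$ is itself an integer optimization problem, and we do not know how to solve it in polynomial time. Thus we do not settle the complexity of $\Delta$-modular integer programming. Theorem~\ref{monotone} shows that, for fixed $\Delta$, the number of pivots is not the obstacle.

\end{document}
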